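# A Short Proof of the Bi-criteria Bounds for Joint Service Placement and Request Routing, with a Corrected Placement Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge networks must decide which services to store at each base station and where to send each request. Poularakis, Llorca, Tulino, Taylor and Tassiulas state that randomized rounding achieves a cloud load about 3 times the optimum while using about 4 times each capacity. We show that their computation and bandwidth bounds fail for their algorithm. After changing the placement step, we prove all five of their bounds by one short argument, with smaller constants and the same success probability. As in their analysis, every request is routed once in expectation. A request is routed exactly once whenever the base station probabilities in their routing rule sum to at most one. Unless NP = RP, no polynomial-time algorithm combines the five bounds with exact routing on all instances.

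## I. Introduction

### A. Motivation

A base station (BS) in a Mobile Edge Computing network can serve a request only if it stores the service and has computation and bandwidth to spare. All other requests go to a distant cloud. Minimizing their number is the *joint service placement and request routing* (JSPRR) problem of Poularakis et al. [1].

The main result of [1], its Theorems 1–5, is a bi-criteria guarantee for rounding the linear relaxation. Its proof applies Chernoff bounds to the routing decisions as though they were independent. However, all users who want the same service from the same BS depend on *one placement coin*. In addition, the probabilities offered to a user may sum to more than one.

We know of no other proof of these bounds. We follow the statements and numbering of [1], and do not examine the extended version [2]. The related work of Pasteris et al. [3] maximizes a reward under one capacity per node, so it does not give these bounds. Two questions arise:

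- *Can one short and complete argument give all five bounds?*
- *When can the bounds be met with every request routed exactly once?*

### B. Methodology and Contributions

Our approach is to round the placement without changing the expected load of any BS. We can then condition on the placement, after which the users really are independent.

1. We show that the result of [1] cannot be proved literally. Its algorithm violates three of the bounds with probability $1/10$ on a one-BS instance (Proposition 1). Its Lemma 1, that all requests are routed with high probability, cannot accompany the five bounds for any polynomial-time algorithm unless NP = RP (Proposition 2).
2. We prove the five bounds for a corrected algorithm, with no assumption beyond those of [1] (Theorem 1). The routing constraint holds in expectation, which is what [1] derives. It holds with certainty whenever the routing rule of [1] can be carried out as one draw per user.
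3. We give two extensions, which the main proof does not need. If every user admits such a draw, a threshold suffices for the placement (Theorem 2). On every instance, a deterministic variant routes all requests, with an additive loss in cloud load (Theorem 3).

The proof of Theorem 1 uses two elementary lemmas, both proved here. It dispenses with the correction formula for the cloud probability, the quadratic inequalities for the Chernoff parameters, and the minimum-load estimates of [1].

The tools are known. The relaxation and the routing ratios come from [1], and randomized rounding is due to Raghavan and Thompson [4]. Lemma 1 is a standard Chernoff estimate. Lemma 2 is the flight phase of Deville and Tillé [5], a randomized form of the argument of Beck and Fiala [6] that is also used in scheduling [7], [8]. Our contribution to the main proof is the choice of the five quantities that this lemma preserves.

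Section II states the problem and the target bounds. Section III gives the negative results and Section IV the main proof, which can be read independently of Section III. Section V contains the extensions, and Section VI concludes.

## II. Model and Problem Definition

There are $N$ BSs, $S$ services and $U$ users. User $u$ requests service $s_u$ and is covered by the set $\mathcal N_u$ of BSs. The index $l$ denotes the cloud.

Service $s$ has size $r_s$, and BS $n$ has storage $R_n$. We index computation, uplink bandwidth and downlink bandwidth by $j=1,2,3$. The request of $u$ needs $a^j_u$ units of resource $j$, and BS $n$ has $A^j_n$ units. As in the proofs of [1], units are chosen so that $r_s,a^j_u\in[0,1]$.

JSPRR asks for binary placement variables $x_{ns}$ and routing variables $y_{nu}$, with $y_{nu}=0$ for BSs outside $\mathcal N_u$, that minimize the cloud load $\sum_u y_{lu}$ subject to

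$$y_{lu}+\sum_{n\in\mathcal N_u}y_{nu}=1\quad\forall u,\tag{1}$$

$$y_{nu}\le x_{ns_u}\quad\forall n,u,\tag{2}$$

$$\sum_s r_sx_{ns}\le R_n\quad\forall n,\tag{3}$$

$$\sum_u a^j_uy_{nu}\le A^j_n\quad\forall n,j.\tag{4}$$

Let OPT be the optimal value. Let $(x^\dagger,y^\dagger)$ be an optimal solution with the variables relaxed to $[0,1]$, and let $\xi^\dagger\le\mathrm{OPT}$ be its value. Put $\lambda_j^\dagger=\min_n\sum_u a^j_uy^\dagger_{nu}$.

**The target bounds.** Theorems 1–5 of [1] assert that the rounded solution $(\hat x,\hat y)$ satisfies

$$\sum_s r_s\hat x_{ns}\le\Big(4+\frac{3\ln S}{R_n}\Big)R_n\quad\forall n,\tag{5}$$

$$\sum_u a^j_u\hat y_{nu}\le\Big(4+\frac{3\ln S}{\lambda^\dagger_j}\Big)A^j_n\quad\forall n\qquad(j=1,2,3),\tag{6}$$

$$\sum_u\hat y_{lu}\le\Big(3+\frac{2\ln S}{\xi^\dagger}\Big)\mathrm{OPT}.\tag{7}$$

Each of these five statements is to hold with probability at least $1-1/S^2$. The analysis in [1] uses the side conditions

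$$S>N,\qquad R_n,\ \lambda^\dagger_j,\ \xi^\dagger\ge\ln S,\qquad y^\dagger_{lu}\ge\prod_{n\in\mathcal N_u}(1-x^\dagger_{ns_u}).\tag{8}$$

**The routing rule.** Define

$$p_{nu}=y^\dagger_{nu}/x^\dagger_{ns_u}\in[0,1],$$

with $0/0=0$. The algorithm of [1] stores $s$ at $n$ independently with probability $x^\dagger_{ns}$. It then sends $u$ to a BS $n$ holding $s_u$ with probability $p_{nu}$.

**Definition 1.** User $u$ is *regular* if $\sum_n p_{nu}\le1$.

The rule has two readings. If each user makes one draw, all users must be regular, since with positive probability every BS with $x^\dagger_{ns_u}>0$ stores $s_u$. If each destination has its own coin, a request may receive no destination or several. Equation (21) of [1] then gives (1) only in expectation. Theorem 1 covers both readings.

## III. Complexity Analysis

### A. Independent placement overloads a BS

**Proposition 1.** *For every $S\ge2$ there is an instance satisfying (8), with all users regular, on which the algorithm of [1] violates (6) for $j=1,2,3$ with probability $1/10$.*

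*Proof.* Let $L=\lceil\ln S\rceil$. One BS covers all users and has $R_1=S-9/10$ and $A^j_1=L$. All services have size 1. Each service $s<S$ has $20L$ users with $a^j_u=0$. Service $S$ has $10L$ users with $a^j_u=1$.

A fractional solution serves at most $20L\sum_{s<S}x_{1s}+10Lx_{1S}$ requests. Under (3), this expression has the unique maximizer $x_{1s}=1$ for $s<S$ and $x_{1S}=1/10$. Setting $y_{1u}=x_{1s_u}$ attains the maximum and satisfies (4), so this is the unique fractional optimum. It has $\lambda_j^\dagger=L$ and $\xi^\dagger=9L$, and it satisfies (8).

Every $p_{1u}$ equals 1. With probability $1/10$, service $S$ is stored and each load is $10L$. The bound (6) allows at most $7L$. ∎

### B. Exact routing is hard in general

A *hitting set* of a family $\mathcal F$ of nonempty sets is a set meeting all its members. Approximating the minimum hitting set, equivalently the minimum set cover, within any constant factor is NP-hard [9]. Set cover was also used in [3] to prove that exact service placement is NP-hard.

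**Proposition 2.** *Consider the instances with unit requirements in which every fractional optimum satisfies (8). Suppose a randomized polynomial-time algorithm returns on each of them, with probability at least $1/2$, a binary solution satisfying (1), (2) and (5)–(7). Then NP = RP.*

*Proof.* Let $\mathcal F$ be a family of nonempty subsets of $\mathbb Z_m$, where $m\ge2$, and let $1\le k\le m$. The services are the pairs $(i,g)\in\mathbb Z_m^2$ and one further service $\sigma$, so $S=m^2+1$. Each $n\in\mathbb Z_m$ is a BS with $R_n=km+1$ and $A^j_n=U$. One further BS, denoted $*$, has all four capacities equal to $S$. The users are:

- for each $(i,g)$ and $F\in\mathcal F$, a *group* of $13S$ users requesting $(i,g)$ and covered by $(F+i)\cup\{*\}$;
- for each $n\in\mathbb Z_m$, $S$ users requesting $\sigma$ and covered only by $n$;
- for each service, one user requesting it and covered only by $*$;
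- $S$ users requesting $\sigma$ and covered by no BS.

Suppose that $k$ is the size of a minimum hitting set $H$. Store $(i,g)$ at the BSs in $H+i$, store $\sigma$ everywhere, and store everything at $*$. This respects (3). It serves every covered user within (4), with the groups served in $\mathbb Z_m$. Hence $\xi^\dagger=\mathrm{OPT}=S$.

Every fractional optimum therefore serves all covered users in full. This forces $x^\dagger_{*s}=1$ and $x^\dagger_{n\sigma}=1$ for all $s$ and $n$, and it forces $\lambda^\dagger_j\ge S$. Since also $S>m+1=N$ and $R_n\ge m+1\ge\ln S$, the conditions (8) hold.

In a solution satisfying (1), (2) and (5)–(7), BS $*$ serves at most $7S$ users and the cloud at most $5S$. Thus every group has a member served in $\mathbb Z_m$. For each $(i,g)$, the set
$$\{n-i:\ n\in\mathbb Z_m\text{ stores }(i,g)\}$$
is then a hitting set. By (5), these $m^2$ sets have total size at most $7m(km+1)\le14km^2$. One of them has size at most $14k$.

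Run the algorithm for every $k$ and keep the smallest set that is verified to be a hitting set. With probability at least $1/2$, this gives a 14-approximation. Verification makes the error one-sided, so NP = RP. ∎

## IV. Approximation Algorithm

We give the two lemmas first, then the algorithm and its guarantee.

**Lemma 1.** *If $W$ is a sum of independent random variables $W_i\in[0,1]$, then $\Pr[W\ge2\mathbb EW+\tau]\le e^{-\tau}$.*

*Proof.* On $[0,1]$ we have $e^w\le1+2w$. Hence $\mathbb Ee^W\le\prod_i(1+2\mathbb EW_i)\le e^{2\mathbb EW}$. Apply Markov's inequality to $e^W$. ∎

**Lemma 2.** *Given a rational $x\in[0,1]^m$ and $k$ rational linear forms, one can sample in polynomial time a vector $z\in[0,1]^m$ with $\mathbb Ez=x$ such that each form has the same value at $z$ as at $x$, and $z$ has at most $k$ fractional entries.*

*Proof.* Start at $z=x$. While more than $k$ entries are fractional, take a nonzero vector $v$, supported on them, on which all the forms vanish. Let $\alpha,\beta>0$ be maximal such that $z+\alpha v$ and $z-\beta v$ lie in $[0,1]^m$. Move to the first point with probability $\beta/(\alpha+\beta)$, and to the second otherwise.

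A step preserves the mean, the forms and the integral entries, and it makes a further entry integral. So there are at most $m$ steps. If $v$ is an integer vector found by Gaussian elimination, a step multiplies the common denominator by one entry of $v$, so bit lengths stay polynomial. ∎

For a vector $z_n=(z_{ns})_s$ at BS $n$, write $q_{nu}=p_{nu}z_{ns_u}$. When $z_n=x^\dagger_n$, we have $q_{nu}=y^\dagger_{nu}$. We preserve the following five linear forms in $z_n$:

$$\sum_s r_sz_{ns},\qquad\sum_u a^j_uq_{nu}\quad(j=1,2,3),\qquad\sum_{u\text{ regular}}q_{nu}.\tag{9}$$

**Algorithm 1: Balanced Rounding**

1. Compute a fractional optimum $(x^\dagger,y^\dagger)$.
2. For each BS $n$, draw $z_n$ by applying Lemma 2 to $x^\dagger_n$ and the forms (9).
3. Set $\hat x_{ns}=\lceil z_{ns}\rceil$.
4. Given $z$, treat the users independently.
   - Send a regular user to BS $n$ with probability $q_{nu}$, and to the cloud with the remaining probability.
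   - For any other user, use separate coins. Set $\hat y_{nu}=1$ with probability $q_{nu}$, and $\hat y_{lu}=1$ with probability $y^\dagger_{lu}$.

The draw for a regular user is well defined because $q_{nu}\le p_{nu}$.

**Theorem 1.** *On every instance, Algorithm 1 runs in polynomial time and returns a binary solution satisfying (2), with the following properties.*

*(a) Constraint (1) holds in expectation for every user, and with certainty for every regular user.*

*(b) With certainty, each BS $n$ stores at most $R_n+5$ units of data.*

*(c) For each $j$, with probability at least $1-N/S^3$, every BS $n$ uses at most $2A^j_n+3\ln S$ units of resource $j$.*

*(d) With probability at least $1-1/S^2$, the cloud load $\sum_u\hat y_{lu}$ is at most $2\xi^\dagger+2\ln S$.*

*In particular, under (8), each of the five bounds (5)–(7) holds with probability at least $1-1/S^2$.*

*Proof.* A user is sent to $n$ only if $z_{ns_u}>0$, which gives (2). We have $\mathbb E\hat y_{nu}=p_{nu}\mathbb Ez_{ns_u}=y^\dagger_{nu}$ for every BS $n$. Together with step 4, this gives (a).

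The first form in (9) is at most $R_n$. Step 3 raises at most five entries of $z_n$, each at a cost of at most 1. This gives (b).

Now fix any outcome of $z$. Each load is then a sum of independent variables in $[0,1]$, one per user. By the three middle forms, the load of resource $j$ at BS $n$ has conditional mean
$$\sum_u a^j_uq_{nu}=\sum_u a^j_uy^\dagger_{nu}\le A^j_n .$$
The cloud load has conditional mean
$$\sum_{u\text{ regular}}\Big(1-\sum_n q_{nu}\Big)+\sum_{u\text{ not regular}}y^\dagger_{lu}=\xi^\dagger,$$
because the last form lets us replace $q_{nu}$ by $y^\dagger_{nu}$ in the first sum.

Lemma 1 with $\tau=3\ln S$ and a union bound over the BSs give (c). Lemma 1 with $\tau=2\ln S$ gives (d). These estimates hold for every $z$, so they hold unconditionally.

Finally, assume (8). Since $\lambda^\dagger_j\le A^j_n$, $\xi^\dagger\le\mathrm{OPT}$ and $N<S$, parts (c) and (d) imply (6) and (7) with the stated probability. For $S\ge3$, part (b) implies (5) because $3R_n+3\ln S\ge6\ln3>5$. For $S=2$, the entire library has size at most $2<3\ln2$. ∎

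The storage bound of [1] is also valid for the original algorithm, whose placement coins are independent. There, Lemma 1 gives $2R_n+3\ln S$ directly.

## V. Extension and Practical Cases

### A. Regular users and changing demand

When every user is regular, Lemma 2 can be replaced by filtering in the manner of Lin and Vitter [10]. This variant also handles the adaptation constraint of [1], which limits the data added to a previous binary placement $x^p$:

$$\sum_{n,s}r_s(1-x^p_{ns})x_{ns}\le D.\tag{10}$$

**Theorem 2.** *Suppose all users are regular. Replace step 2 by setting $z_{ns}=x^\dagger_{ns}$ if $x^\dagger_{ns}\ge1/3$, and $z_{ns}=0$ otherwise. Then (1) and (2) hold, BS $n$ stores at most $3R_n$, and Theorem 1(c) holds. With probability at least $1-1/S^2$, the cloud load is at most $3\xi^\dagger+2\ln S$. The same holds if the relaxation includes (10), and the added data is then at most $3D$.*

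*Proof.* Constraints (1) and (2) hold as before. The storage and adaptation bounds follow from $\hat x\le3x^\dagger$. Part (c) follows from $q_{nu}\le y^\dagger_{nu}$ and Lemma 1.

Let $\delta_u$ be the sum of $y^\dagger_{nu}$ over the BSs with $x^\dagger_{ns_u}<1/3$. These BSs have $p_{nu}\ge3y^\dagger_{nu}$, and all others have $p_{nu}\ge y^\dagger_{nu}$. Hence
$$1\ge\sum_n p_{nu}\ge1-y^\dagger_{lu}+2\delta_u .$$
So $u$ goes to the cloud with probability $y^\dagger_{lu}+\delta_u\le\frac32y^\dagger_{lu}$. Apply Lemma 1 with $\tau=2\ln S$. ∎

Under the one-draw reading of [1], this argument and Lemma 1 form a complete proof of (5)–(7).

### B. Routing every request

An operator needs (1) for all users, regular or not. By Proposition 2, this has a price in general. We bound it by steering the walk of Lemma 2 with a potential, as in pipage rounding [11]. The exponential estimate below is standard in separable assignment [12] and also appears in [3].

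**Theorem 3.** *For every instance and integer $t\ge1$, a deterministic polynomial-time algorithm finds a binary solution satisfying (1) and (2), with storage at most $tR_n+4$, resource loads at most $tA^j_n+3$, and cloud load at most*
$$\xi^\dagger+e^{-t}(U-\xi^\dagger).$$
*If $|\mathcal N_u|\le t$ for all $u$, the cloud load is at most $\xi^\dagger$.*

*Proof.* For all BSs, set $x_{ns}=\min\{1,tx^\dagger_{ns}\}$ and $y_{nu}=\min\{1,ty^\dagger_{nu}\}$. These values satisfy (2), and they satisfy (3) and (4) with capacities multiplied by $t$. Define
$$\Phi(y)=\sum_u\prod_{n\in\mathcal N_u}(1-y_{nu}).$$
This function is affine and nonincreasing in the variables of any one BS. A walk as in Lemma 2 that changes these variables linearly can therefore choose, at every step, an endpoint that does not increase $\Phi$.

Process the BSs in turn, using two such walks at BS $n$.

1. Put $\pi_u=y_{nu}/x_{ns_u}$. Walk from $z_n=x_n$, keeping $y_{nu}=\pi_uz_{ns_u}$ and preserving the storage and the three loads. Store the services with $z_{ns}>0$. This adds at most 4 to the storage.
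2. Walk on $(y_{nu})_u$, preserving the three loads, and round the remaining fractional entries up. This adds at most 3 to each load. Zero entries stay zero, so (2) holds.

At the end, $\Phi$ counts the users accepted by no BS. Send them to the cloud, and send every other user to one BS that accepted it.

It remains to bound the initial value of $\Phi$. Fix $u$ and put $h=1-y^\dagger_{lu}$. By convexity of the exponential, the term of $u$ satisfies
$$\prod_{n\in\mathcal N_u}\max\{0,1-ty^\dagger_{nu}\}\le e^{-th}\le1-h+he^{-t}.$$
Summing over $u$ gives the first bound. If $1\le|\mathcal N_u|\le t$, some BS has $ty^\dagger_{nu}\ge h$, so the term is at most $y^\dagger_{lu}$. If $\mathcal N_u$ is empty, the term equals $y^\dagger_{lu}=1$. This gives the second bound. ∎

Take $t=4$ and $S\ge4$. Then (5) and (6) hold deterministically, with every request routed exactly once. Bound (7) also holds if each user is covered by at most four BSs. It holds as well if $\mathrm{OPT}\ge U/110$, since the cloud load is then at most $(1+109e^{-4})\,\mathrm{OPT}\le3\,\mathrm{OPT}$.

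## VI. Conclusion

Preserving five linear forms at each BS reduces the bi-criteria bounds of [1] to one conditioning step and one tail estimate. The result departs from the literal claim of [1] in two ways: the placement is rounded differently, and a user who is not regular is routed once only in expectation. Proposition 1 shows that the algorithm had to change. Proposition 2 shows that the second restriction cannot be removed on all instances unless NP = RP.

## References

[1] K. Poularakis, J. Llorca, A. M. Tulino, I. Taylor and L. Tassiulas, "Joint service placement and request routing in multi-cell mobile edge computing networks," *IEEE INFOCOM*, 2019. arXiv:1901.08946.

[2] K. Poularakis, J. Llorca, A. M. Tulino, I. Taylor and L. Tassiulas, "Service placement and request routing in MEC networks with storage, computation, and communication constraints," *IEEE/ACM Transactions on Networking*, vol. 28, no. 3, 2020.

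[3] S. Pasteris, S. Wang, M. Herbster and T. He, "Service placement with provable guarantees in heterogeneous edge computing systems," *IEEE INFOCOM*, 2019. arXiv:1906.07055.

[4] P. Raghavan and C. D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[5] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: the cube method," *Biometrika*, vol. 91, pp. 893–912, 2004.

[6] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, 1981.

[7] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy and A. Srinivasan, "A unified approach to scheduling on unrelated parallel machines," *Journal of the ACM*, vol. 56, no. 5, 2009.

[8] B. Saha and A. Srinivasan, "A new approximation technique for resource-allocation problems," *Innovations in Computer Science*, 2010. arXiv:1001.1470.

[9] M. Bellare, S. Goldwasser, C. Lund and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," *ACM STOC*, 1993.

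[10] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *ACM STOC*, 1992.

[11] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: a new method of constructing algorithms with proven performance guarantee," *Journal of Combinatorial Optimization*, vol. 8, 2004.

[12] L. Fleischer, M. X. Goemans, V. S. Mirrokni and M. Sviridenko, "Tight approximation algorithms for maximum separable assignment problems," *Mathematics of Operations Research*, vol. 36, no. 3, 2011.
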